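Claude

*Autonomous unpublished manuscript*

*Article*

# The Entropy–Discrepancy Frontier of the Information Bottleneck

**Abstract:** A representation for transfer learning should have low entropy, and its distribution should move little when the input distribution moves. The deterministic information bottleneck (DIB) favors the first property, the information bottleneck (IB) favors the second, and the elastic information bottleneck (EIB) was proposed to balance them. We show that the conflict between the two is only logarithmic. For any distribution of finite-dimensional inputs and finitely many labels, every encoder that is Lipschitz in total variation can be made discrete with the same Lipschitz constant, nearly the same relevance, and entropy within a logarithmic term of its mutual information. For the $d$-dimensional isotropic Gaussian bottleneck of rate $dR$, we determine the frontier up to an additive constant. At every sensitivity $L$ above a sharp threshold, the least entropy is $dR+\frac12\log d+\log_+(d/L^2)+O(1)$. EIB misses this frontier by an exponential margin: at bounded sensitivity its minimizers spend $\Omega(\sqrt d)$ extra nats, where $\frac32\log d+O(1)$ are necessary and sufficient.

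## 1. Introduction

The information bottleneck principle asks for a compressed representation $T$ of an input $X$ that remains informative about a label $Y$. Relevance is measured by $I(Y;T)$. Compression is measured by $I(X;T)$ in IB [1] and by $H(T)$ in DIB [2].

Ni et al. [3] compared the two methods in transfer learning. Following [4], they bound the target error using the source generalization gap (SG) and the representation discrepancy (RD). Their SG bound, which builds on [5], depends on $H(T)$ and favors DIB. Their analysis of RD favors the noisier encoders of IB. They therefore propose to minimize

$$L_{EIB}=(1-\alpha)H(T)+\alpha I(X;T)-\beta I(Y;T),\qquad 0\le\alpha\le1,\tag{1}$$

an objective that also appears in [2]. They leave open both the optimal objective and the choice of $\alpha$. As a weighted sum, (1) is Pareto optimal for the IB and DIB objectives, but it does not contain RD. This leaves two basic questions. How much entropy does a small RD cost? And does EIB pay the least possible price?

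The cost is well understood when RD is ignored. The strong functional representation lemma [6,7] replaces an encoder of mutual information $I$ by a mixture of deterministic encoders of entropy $I+\log(I+1)+O(1)$. Li [8] and Flamich et al. [9] recently determined the optimal cost of this simulation within a constant, and a term $\frac12\log d$ is familiar for memoryless problems [10,11]. These encoders are discontinuous.

Less is known with a stability requirement. The closest work is the Poisson private representation of Liu et al. [12]. It preserves Lipschitz bounds on log-likelihood ratios up to a factor greater than two. Gaussian encoders satisfy no such bound, and the approximate guarantees in [12] are averaged over the codebook, so they do not cover a shift that depends on the trained encoder. Logarithmically many random bits suffice for certain private query problems [13,14], but those results concern $H(T|X)$ and do not compare $H(T)$ with a mutual information. The robust bottleneck of [15] penalizes Fisher information without an entropy cost, and [16] studies stable lossless codes.

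There are two difficulties. An upper bound needs one codebook that is stable at every input and in every direction. A lower bound must locate $H(T)$ within a constant, although $H(T)$ is of order $d$. For the first, we select from a Poisson codebook with a cap on each selection probability. For the second, we combine the logarithmic Sobolev inequality with a stability estimate for the Gaussian IB. The paper makes three contributions:

- For arbitrary classification problems, the stability of any encoder can be combined with an entropy close to its mutual information (Theorem 1). Theorem 2 gives the sharp overhead for Gaussian encoders.
- For the Gaussian model, we determine the entropy–discrepancy frontier within an additive constant (Theorem 3).
- For every joint distribution, $1-\alpha$ is a lower bound on all squared canonical correlations of an EIB minimizer (Theorem 4). Consequently, EIB does not attain the frontier (Theorem 5).

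## 2. Problem Formulation

Logarithms are natural, $\log_+=\max(\log,0)$, $|\cdot|$ is the Euclidean norm, and $\mathrm{TV}$ is half the $L_1$ distance. All spaces are standard Borel. A representation $T$ is generated by an encoder $p(\cdot|x)$, independently of $Y$ given $X$. It is *discrete* if its alphabet is countable.

Let $P$ and $Q$ be the source and target input distributions on $\mathbb R^d$, and let $P_T,Q_T$ be the induced laws of $T$. The RD of [3] is at most $\mathrm{TV}(P_T,Q_T)$, with equality when all classifiers are allowed. Since the target is unknown during training, we use two measures of *sensitivity*:

$$S(T)=\sup_{0<W_2(P,Q)<\infty}\frac{\mathrm{TV}(P_T,Q_T)}{W_2(P,Q)},\qquad \mathrm{Lip}(T)=\sup_{x\ne x'}\frac{\mathrm{TV}(p(\cdot|x),p(\cdot|x'))}{|x-x'|}.$$

Here $W_j$ is the Wasserstein distance of order $j$. The first measure is the worst RD per unit of domain shift. The second controls the pair-wise $L_1$ distance used in [3]. A coupling gives $\mathrm{TV}(P_T,Q_T)\le \mathrm{Lip}(T)W_1(P,Q)$ for every $Q$, so $S\le\mathrm{Lip}$. We prove upper bounds for the larger measure and the main lower bounds for the smaller one.

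**The Gaussian model.** Let $X,N,N'$ be independent standard Gaussian vectors in $\mathbb R^d$, with density $\varphi$, and let $Y=X+\sigma N'$ with $\sigma>0$. For $a>0$, put

$$D=\frac1{1+a^2},\quad R=\frac12\log\frac1D,\quad \Delta=\frac12\log\frac{1+\sigma^2}{D+\sigma^2},\quad \beta=1+\frac{\sigma^2}{D},\quad L_0=\frac a{\sqrt{2\pi}}.$$

The representation $Z_a=aX+N$ solves IB with multiplier $\beta$ [17]. It has $I(X;Z_a)=dR$, $I(Y;Z_a)=d\Delta$ and $\mathrm{Lip}(Z_a)=L_0$. The frontier that we seek is

$$H^*(L)=\inf\{H(T):\ T\text{ discrete},\ I(Y;T)\ge d\Delta,\ \mathrm{Lip}(T)\le L\}.$$

Positive constants $c,C$ may change from line to line. They are absolute in Theorems 1 and 2. In the Gaussian model they may depend on $\sigma$, $a$ and a tolerance $\eta$, locally uniformly in $a$, but never on $d$, $L$ or $\alpha$.

## 3. Main Results

### 3.1. Low Entropy with Low Discrepancy

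The first result makes no assumption on the input distribution. It holds with $\mathrm{Lip}$ defined by any norm on $\mathbb R^d$.

**Theorem 1** (Arbitrary encoders). *Let $X\in\mathbb R^d$ and let $Y$ take values in a finite set $\mathcal Y$. Let $Z$ be a representation with $I=I(X;Z)<\infty$ and $\mathrm{Lip}(Z)\le L$, where $0<L<\infty$. For each $\eta\in(0,1/2]$, there is a discrete representation $T$ with*

$$\mathrm{Lip}(T)\le L,\qquad I(Y;T)\ge I(Y;Z)-\eta,\qquad H(T)\le I+C\log\frac{d+I+\log|\mathcal Y|}{\eta}.$$

Thus the RD guarantee of $Z$ is kept for all target domains at once. For Gaussian encoders with fixed covariance, which are used in the RD analysis of [3], we obtain a sharp form.

**Theorem 2** (Gaussian encoders). *Let $(X,Y)$ be arbitrary and let $Z=\mu(X)+N$, with $N$ an independent standard Gaussian vector in $\mathbb R^d$. Suppose that the information density $\imath=\log\frac{dP_{XZ}}{d(P_X\otimes P_Z)}(X,Z)$ has finite mean $I$ and variance $V$. For all integers $k\ge1$ and $n\ge d$, there is a discrete representation $T$ with*

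$$H(T)\le I+\tfrac12\log(1+V)+\log k+C,$$

$$I(Y;T)\ge I(Y;Z)-Ce^{-n/2}(1+I+\sqrt V),$$

*and, for all $x,x'$,*

$$\mathrm{TV}(p(\cdot|x),p(\cdot|x'))\le\Big(\frac1{\sqrt{2\pi}}+C\sqrt{\tfrac nk\log\big(e+\tfrac kn\big)}\Big)\,|\mu(x)-\mu(x')|.$$

The constant $1/\sqrt{2\pi}$ is that of $Z$ itself. The construction starts from the codebook of [7], a Poisson process $(z_i,\tau_i)$ with intensity $q(z)\,dz\,d\tau$ on $\mathbb R^d\times(0,\infty)$, where $q$ is the density of $Z$. At $s=\mu(x)$, we select index $i$ with probability

$$F_i(s)=\frac1k\cdot\frac1{1+(v_i(s)/\lambda(s))^2},\qquad v_i(s)=\frac{\tau_i\,q(z_i)}{\varphi(z_i-s)},\tag{2}$$

where $\lambda(s)$ makes the probabilities sum to one. By comparison, [7] selects the smallest $v_i$, and [12] uses weights proportional to a negative power of $v_i$. The essential feature of (2) is that no codeword has probability above $1/k$. The proofs are in Appendices A.1–A.3.

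### 3.2. The Frontier in the Gaussian Model

**Theorem 3** (The frontier). *Fix $\sigma,a>0$ and $\eta\in(0,1)$. For all sufficiently large $d$:*

*(a) Uniformly over $(1+\eta)L_0\le L\le\infty$,*

$$H^*(L)=dR+\frac12\log d+\log_+\frac d{L^2}+O(1).\tag{3}$$

*The same formula holds if the constraint $\mathrm{Lip}(T)\le L$ is replaced by $S(T)\le L$.*

*(b) If $L\le(1-\eta)L_0$, then $H^*(L)\ge dR+cd$.*

The lower bound rests on two lemmas, proved in Appendix A.4. For discrete $T$, write

$$U=-\log p(T|X),\qquad c_t=E\,p(t|X)^2=E[e^{-U};T=t].$$

Then $EU=H(T|X)$ and $c_t\ge p(t)^2$. Sums are over symbols with $p(t)>0$.

**Lemma 1.** *If $X$ is standard Gaussian, every discrete $T$ satisfies $\sum_t c_t\log\big(c_t/p(t)^2\big)\le8S(T)^2$.*

**Lemma 2.** *In the Gaussian model with $d\ge3$, let $\Gamma(T)=I(X;T)-\beta I(Y;T)-d(R-\beta\Delta)$. There is $\gamma=\gamma(\sigma,a)>0$ such that every discrete $T$ of finite entropy satisfies*

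$$\Gamma(T)\ge\tfrac12\log d-H(\lfloor U\rfloor)-C,\tag{4}$$

$$\Gamma(T)\ge cd\,\Pr\big(p(T)>e^{-\gamma d}\big).\tag{5}$$

**Proof of Theorem 3(a).** For the upper bound, apply Theorem 2 to $Z_{a'}$, where $a'=a+1/d$. Take $n=d$ and $k=\max(1,\lceil Ad/L^2\rceil)$. We have $I\le dR+C$, $V=da'^2/(1+a'^2)\le d$ and $I(Y;Z_{a'})\ge d\Delta+c$. The gain $c$ exceeds the exponentially small loss in relevance, and the entropy is as claimed. Since $x\log(e+1/x)$ is increasing, for finite $L$,

$$\mathrm{Lip}(T)\le \frac{a'}{\sqrt{2\pi}}+Ca'L\sqrt{A^{-1}\log(e+A/L_0^2)}.$$

This is at most $L$ when $d$ and the constant $A$ are large.

For the lower bound, suppose that $H(T)<\infty$, $I(Y;T)\ge d\Delta$ and $S(T)\le L$. Put $u=\log_+(d/L^2)$. Since

$$H(T)-dR\ge\Gamma(T)+EU,\tag{6}$$

we may assume $\Gamma(T)\le\frac12\log d+u=O(\log d)$. Call $t$ *light* if $p(t)\le e^{-\gamma d}$. By (5), the other symbols have total probability $O(\log d/d)$. Split the light symbols according to whether $c_t\ge e^{\gamma d/2}p(t)^2$. Lemma 1 gives

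$$\sum_{t\text{ light}}c_t\le\frac{16L^2}{\gamma d}+e^{-\gamma d/2}.$$

If $u>0$, it follows that

$$E(u-U)_+\le u\Pr(T\text{ is not light})+e^u\sum_{t\text{ light}}c_t\le C.$$

If $u=0$, the left side is zero. Gibbs' inequality with weights $e^{-|j-u|}$ on the integers now yields

$$H(\lfloor U\rfloor)\le E|U-u|+C\le EU-u+C.$$

Substitute this into (4), and then into (6). □

Part (b) is proved in Appendix A.4.

### 3.3. The Position of EIB

We first give $\alpha$ a meaning that holds for every data distribution.

**Theorem 4** (Structure of EIB minimizers). *Let $(X,Y)$ be arbitrary, $0\le\alpha<1$ and $\beta\ge0$. Suppose that $T$ minimizes (1) among discrete representations of finite entropy, or among those on a given finite alphabet. Then, for every bounded function $\xi$,*

$$\mathrm{Var}\big(E[\xi(T)|X]\big)\ge(1-\alpha)\mathrm{Var}\,\xi(T).\tag{7}$$

*If $X$ is standard Gaussian, then, whatever the label,*

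$$S(T)^2\ge\frac{1-\alpha}8\big(H(T)+\log(1-\alpha)\big).\tag{8}$$

**Proof.** Let $\zeta(x,t)=\xi(t)-E[\xi(T)|X=x]$, $A=E\zeta^2$ and $\bar\zeta=E[\zeta|T]$. For small $\theta$, the two encoders $p(t|x)(1\pm\theta\zeta(x,t))$ average to $p(t|x)$. By convexity, their average relevance is at least $I(Y;T)$. Their average values of $H(T)$ and $H(T|X)$ are

$$H(T)-\tfrac12\theta^2E\bar\zeta^2+O(\theta^3)\quad\text{and}\quad H(T|X)-\tfrac12\theta^2A+O(\theta^3).$$

Since $L_{EIB}=H(T)-\alpha H(T|X)-\beta I(Y;T)$, minimality forces $E\bar\zeta^2\le\alpha A$. Also $A=\mathrm{Cov}(\bar\zeta,\xi(T))$, so $A^2\le\alpha A\,\mathrm{Var}\,\xi(T)$. The law of total variance gives (7).

Taking $\xi$ to be the indicator of $t$ gives $c_t\ge(1-\alpha)p(t)$. Lemma 1 then gives (8). □

By (8), a sensitivity budget $L$ forces $1-\alpha\le(8L^2+1)/H(T)$. However, when $\alpha$ is this close to one, EIB no longer controls the entropy well.

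**Theorem 5** (EIB misses the frontier). *In the Gaussian model, fix $\eta\in(0,1)$ and let $d$ be sufficiently large. For every $0\le\alpha<1$, the minimum of (1) over discrete representations of finite entropy is attained, and*

$$\min L_{EIB}=d(R-\beta\Delta)+\log\big(1+(1-\alpha)\sqrt d\big)+O(1).\tag{9}$$

*Every minimizer $T$ satisfies*

$$S(T)^2\ge c(1-\alpha)d-1,\qquad H(T)\ge I(X;T)+c\min\Big\{\sqrt d,\frac1{1-\alpha}\Big\}-1.\tag{10}$$

*For every minimizer $T$, there is a discrete $T'$ with*

$$I(Y;T')\ge I(Y;T),\qquad \mathrm{Lip}(T')\le(1+\eta)L_0,\qquad H(T')\le I(X;T)+\tfrac32\log d+C.\tag{11}$$

The proof is in Appendix A.5. We note two consequences.

First, however $\alpha$ is tuned, a minimizer with $S(T)\le L$ lies at least $c\min\{\sqrt d,\,d/(L^2+1)\}-1$ nats above the IB curve. The frontier (3) depends on $d/L^2$ only through its logarithm.

Second, for suitable constants and $C/d\le1-\alpha\le c/\log d$, every minimizer is strictly dominated. The representation $T'$ is at least as relevant, has $H(T')<H(T)$, and has $\mathrm{Lip}(T')<S(T)$. Table 1 summarizes the comparison.

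**Table 1.** Entropy and sensitivity in the Gaussian model.

| Encoder | Entropy above the IB curve | Sensitivity |
| --- | --- | --- |
| Gaussian IB solution | infinite | $\mathrm{Lip}=L_0$ |
| DIB minimizer | $\frac12\log d+O(1)$ | $S\ge c\sqrt d$ |
| EIB minimizer, $1-\alpha=d^{-1/2}$ | $\ge c\sqrt d$ | $S\ge cd^{1/4}$ |
| Any EIB minimizer of bounded sensitivity | $\ge c\sqrt d$ | $S=O(1)$ |
| Theorem 2, $k\asymp d$ | $\frac32\log d+O(1)$, optimal | $\mathrm{Lip}\le(1+\eta)L_0$ |

## 4. Conclusions and Future Work

The trade-off proposed in [3] exists, but it is logarithmic. In the Gaussian model, $\log d+O(1)$ nats beyond DIB buy essentially the full stability of IB, and no encoder needs fewer. Interpolating the two objectives does not reach this frontier. Capping the probability of each codeword does.

The results have three limitations. We follow [3] in using $H(T)$ as the measure of complexity, and we prove no lower bound on SG itself. The exact frontier is established only for the isotropic Gaussian model, and the best constant in Theorem 1 remains open. Finally, our encoders use large random codebooks, so an efficient implementation is a separate problem.

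## Appendix A. Missing Proofs

We use the mapping theorem, Campbell's formula and Chernoff bounds for Poisson processes [18], as well as standard net and Gaussian concentration estimates [19].

### Appendix A.1. Random Codebooks

A codebook $\mathcal C$ is independent of $(X,Y)$ and determines an encoder. The symbol $0$ denotes an erasure. The first lemma uses a coding argument of [9], and the third is the time-sharing step of [7].

**Lemma A1.** *Suppose that $\mathcal C$ includes a Poisson process $(\tau_i)_{i\ge1}$ on $(0,\infty)$ of intensity at most one. For any random index $T$ and any probability density $\psi$ on $(0,\infty)$,*

$$H(T|\mathcal C)\le\log2+E[-\log\psi(\tau_T);T\ne0].$$

*In particular, if $T\neq0$ almost surely, then for every real $m$,*

$$H(T|\mathcal C)\le E\log\tau_T+\log\big(1+E|\log\tau_T-m|\big)+3.\tag{A1}$$

**Proof.** Give weight $1$ to the symbol $0$ and weight $\psi(\tau_i)$ to $i$. The total weight has mean at most two. Apply Gibbs' and Jensen's inequalities. For (A1), take $\psi(\tau)=e^{-|\log\tau-m|/b}/(2b\tau)$ with $b=1+E|\log\tau_T-m|$. □

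**Lemma A2.** *Let $F:\mathbb R^d\to\ell_1$ be a random $C^1$ map with nonnegative coordinates $F_i$, $i\ge1$. Fix a norm. Call $x$ good if, throughout the open ball of radius $r$ around $x$,*

$$\sum_iF_i\le1\quad\text{and}\quad\sum_i(\partial_uF_i)_+\le L\ \text{ for all }\|u\|\le1.$$

*Suppose that each $x$ is good with probability at least $1-\delta$. Then there is a random $\chi:\mathbb R^d\to[0,1]$, with $\Pr(\chi(x)=1)\ge1-\delta$ for every $x$, such that $p(i|x)=\chi(x)F_i(x)$, with the remaining mass on $0$, is an encoder with $\mathrm{Lip}\le L+1/r$.*

**Proof.** Let $\mathcal G$ be the set of good rational points, and put $\chi(x)=(1-\mathrm{dist}(x,\mathcal G)/r)_+$. For any rational sequence tending to $x$, infinitely many terms are good with probability at least $1-\delta$. In that case $\chi(x)=1$.

Both displayed bounds hold wherever $\chi>0$. Thus $\sum_i((\chi F_i)')_+\le L+1/r$ almost everywhere along every unit-speed segment. Integrate in both directions, and note that the total variation distance is the larger of the two sums $\sum_{i\ge1}(p(i|x)-p(i|x'))_\pm$. □

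**Lemma A3.** *If $H(T|\mathcal C)<\infty$, there is a discrete representation $T'$ with $H(T')\le H(T|\mathcal C)+\log3$ and $I(Y;T')=I(Y;T|\mathcal C)$. It can be chosen to retain a given Lipschitz bound that holds for almost every codebook.*

**Proof.** The mean of an integrable random vector lies in the convex hull of its values on any event of probability one. By Carathéodory's theorem, the mean entropy and mean relevance are therefore matched by a mixture of three codebooks that obey the Lipschitz bound. Choose one of them independently of $(X,Y)$, and output its label together with its symbol. □

### Appendix A.2. Arbitrary Encoders

**Proof of Theorem 1.** Rescale the norm so that $L=1$. By John's theorem, choose coordinates in which $|x|\le\|x\|\le\sqrt d|x|$. Let $K_x$ be the encoder of $Z$, and let $q=\frac12P_Z+\sum_{j\ge1}2^{-j-1}K_{x_j}$ for a dense sequence $(x_j)$. By continuity, $K_x\ll q$ for every $x$. Let $\rho(x,z)$ be a jointly measurable density. Since $\rho(X,Z)\le2e^{\imath}$ and $E\imath_+\le I+1$,

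$$E\log_+\rho(X,Z)\le I+2.\tag{A2}$$

*Step 1: smoothing.* Fix $0<\epsilon<1/100$, and put $B=(I+2)/\epsilon$ and $s=\epsilon/(Bd)$. Let $\nu$ be the product of $q$ and Lebesgue measure on $[0,e^B]$. For $\omega=(z,\theta)$, define

$$e_\omega(x)=\mathbf 1\{\theta\le\rho(x,z)\},\qquad f_\omega(x)=E\,e_\omega(x+sN).$$

We have $\int(e_\omega(x)-e_\omega(x'))_+\,d\nu\le\|x-x'\|$ and $E\|sN\|\le\epsilon/B$. By Jensen's inequality and Fatou's lemma, at every $x$,

$$\int f_\omega\,d\nu\le1,\qquad\int(\partial_uf_\omega)_+\,d\nu\le\|u\|,\qquad\int|f_\omega-e_\omega|\,d\nu\le\frac{2\epsilon}B.\tag{A3}$$

Also $|\nabla f_\omega|\le1/s$ and $\|\nabla^2f_\omega\|_{op}\le2/s^2$.

*Step 2: stability.* Let the codebook $\omega_i=(z_i,\theta_i)$ be Poisson with intensity $k\nu$. For $\|u\|\le1$, the sums

$$A(x)=\frac1k\sum_if_{\omega_i}(x),\qquad A'(x,u)=\frac1k\sum_i(\partial_uf_{\omega_i}(x))_+$$

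have means at most one and terms in $[0,1/(ks)]$. Each exceeds $1+\epsilon$ with probability at most $e^{-ks\epsilon^2/3}$.

With probability at least $1-\epsilon^2/2$, there are at most $2ke^B/\epsilon^2$ codewords. Both sums are then $4e^B/(\epsilon s)^2$-Lipschitz in each argument. Fix $x_0$, and take a net of $\{\|x-x_0\|\le1/\epsilon\}\times\{\|u\|\le1\}$ with mesh $\epsilon^3s^2e^{-B}/8$. Its log-cardinality is at most $Cd(B+\log(1/s))\le Cs^{-2}$.

For $k=C's^{-5}$ with $C'$ large, a union bound shows that both sums are at most $1+2\epsilon$ on the whole set, with probability at least $1-\epsilon^2$. Apply Lemma A2 to $F_i=(1-3\epsilon)f_{\omega_i}/k$, with derivative bound $1-\epsilon$ and $r=1/\epsilon$. The resulting $T$ has $\mathrm{Lip}\le1$ for almost every codebook.

*Step 3: entropy.* Since $p(i|x)\le f_{\omega_i}(x)/k$, Campbell's formula, (A2) and (A3) give

$$E[\log_+\theta_T;T\ne0]\le E\log_+\rho(X,Z)+2\epsilon\le I+3.$$

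Apply Lemma A1 with $\tau_i=k\theta_i$ and $\psi(\tau)=1/((e+\tau)\log^2(e+\tau))$. By Jensen's inequality, $H(T|\mathcal C)\le M+2\log M+1$, where $M=I+3+\log(4k)$.

*Step 4: relevance.* Let $Z'=z_T$, where $z_0$ is an extra symbol. Let $\bar K_x$ be the $z$-marginal of $f_\omega(x)\nu(d\omega)$. Away from $z_0$, the law of $Z'$ given $X=x$ is dominated by $\bar K_x$. The missing mass is at most

$$3\epsilon+E[A(x);\chi(x)<1]\le5\epsilon,$$

because $EA(x)^2\le2$. Moreover, $\|\bar K_x-K_x\|_1\le2\epsilon/B+K_x(\rho(x,\cdot)>e^B)$, whose mean is at most $2\epsilon$ by (A2).

We can therefore couple $Z$ and $Z'$ given $X$ so that $\delta=\Pr(Z\ne Z')\le7\epsilon$. Conditioning on whether they agree gives

$$H(Y|Z')\le H(Y|Z)+h_2(\delta)+\delta\log|\mathcal Y|,$$

where $h_2$ is the binary entropy. Finally, $I(Y;T|\mathcal C)\ge I(Y;Z')$. Choose $\epsilon=c\eta^2/(1+\log|\mathcal Y|)$ and apply Lemma A3. □

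### Appendix A.3. Gaussian Encoders

**Proof of Theorem 2.** We use the encoder (2) and write $\phi(v)=1/(1+v^2)$.

*Step 1: exact simulation.* For fixed $s$, the points $(z_i-s,v_i(s))$ form a Poisson process with intensity $\varphi(g)\,dg\,dv$. List them as $(g_i,v_i)$ in increasing order of $v_i$. Then $(v_i)$ is a unit-rate Poisson process, and the $g_i$ are independent standard Gaussian vectors, independent of $(v_i)$.

Almost surely, $v_i/i\to1$ and $|g_i|=O(\sqrt{\log i})$. Also

$$v_i(s+y)=v_i\exp\big(-\langle g_i,y\rangle+|y|^2/2\big).\tag{A4}$$

Hence $\sum_i\phi(v_i(\cdot)/\lambda)$ and its derivatives converge locally uniformly. The sum increases strictly from $0$ to $\infty$ with $\lambda$. By the implicit function theorem, $F$ is a $C^2$ map into $\ell_1$. Locally uniformly, $F_i=i^{-2+o(1)}$, so the series below converge. Since $\phi(1)=1/2$,

$$\lambda(s)\text{ is at most the }2k\text{-th smallest of the }v_i(s).\tag{A5}$$

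Draw $T_0$ from $F(\mu(X))$. The selection depends only on the $v_i$, so $(X,Y,z_{T_0})$ has the law of $(X,Y,Z)$.

*Step 2: entropy.* Since $F_i\le1/k$,

$$E\sum_iF_i\log_+(k/v_i)\le\frac1k\int_0^k\log(k/v)\,dv=1.$$

By (A5),

$$\sum_iF_i\log_+\frac{v_i}k\le\log_+\frac{v_{2k}}k+\frac1k\sum_{i>2k}\Big(\frac{v_{2k}}{v_i}\Big)^2\log\frac{v_i}{v_{2k}}.$$

Given $v_{2k}$, the last term has mean $v_{2k}/k$. The right side therefore has mean at most four, and $E|\log(v_{T_0}/k)|\le5$. Since $\log\tau_{T_0}=\imath+\log v_{T_0}$, inequality (A1) with $m=I+\log k$ gives

$$H(T_0|\mathcal C)\le I+\log k+\tfrac12\log(1+V)+C.\tag{A6}$$

*Step 3: a uniform second moment.* Fix $s_0$, and label the points $(g_i,v_i)$ at $s_0$ as in Step 1. Put $\kappa^2=1+n/k$ and $\ell_i=\log_+(i/k)$. Fix a $1/4$-net of the unit sphere with at most $9^d$ points. Each of the following statements fails with probability at most $e^{-n}$:

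1. $\sum_i(\langle g_i,u\rangle^2/4-2\ell_i)_+\le3k+4n$ for all $u$ in the net.
2. $v_{4k}\le8k\kappa^2$.
3. $v_i\ge ie^{-2\kappa^2}$ for all $i\ge k$.

For the first, the exponential of the sum has mean at most $\prod_i(1+\sqrt2e^{-2\ell_i})\le e^{3k}$. For the second, use $Ee^{v_{4k}/2}=2^{4k}$. For the third, sum the bounds $\Pr(v_i\le\theta i)\le(e\theta)^i$. Assume that all three statements hold.

Let $b$ be a probability vector with $b_i\le1/k$ and $\bar\ell(b):=\sum_ib_i\ell_i<\infty$. The first statement bounds $\sum_ib_i\langle g_i,u\rangle^2$ by $8\bar\ell(b)+16\kappa^2$ on the net. Hence, for every unit $u$,

$$\sum_ib_i\langle g_i,u\rangle^2\le16\bar\ell(b)+32\kappa^2.\tag{A7}$$

Let $r\ge1$ and $s=s_0+y$ with $|y|\le r$. Apply (A7) to the uniform vector on $\{1,\dots,4k\}$. At least $2k$ of these indices satisfy $|\langle g_i,y\rangle|\le11\kappa r$. By (A4) and (A5), $\lambda(s)\le8k\kappa^2e^{11\kappa r+|y|^2/2}$. Using $kF_i\le(\lambda(s)/v_i(s))^2$ for $i\ge k$, and $kF_i\le1$ otherwise, we get

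$$\log(kF_i(s))\le-2\ell_i+2|\langle g_i,y\rangle|+C(\kappa^2+r^2).$$

Write $\bar\ell=\bar\ell(F(s))$. Since $\sum_ie^{-3\ell_i/2}\le3k$, Gibbs' inequality gives $\sum_iF_i\log(kF_i)\ge-\frac32\bar\ell-\log3$. Average the preceding display with weights $F_i(s)$, and use (A7):

$$\bar\ell/2\le C(\kappa^2+r^2)+2r\sqrt{16\bar\ell+32\kappa^2}.$$

Thus $\bar\ell\le C(\kappa^2+r^2)$. For all $|s-s_0|\le r$ and all unit $u$, we conclude that

$$\sum_iF_i(s)\langle z_i-s_0,u\rangle^2\le C(\kappa^2+r^2).\tag{A8}$$

*Step 4: derivatives.* Put $w_i=2F_i(1-kF_i)$, $\bar z=\sum_iw_iz_i/\sum_iw_i$ and $\xi_i(u)=\langle z_i-\bar z,u\rangle$. Differentiating (2) and using $\sum_iF_i=1$ gives

$$\partial_uF_i=w_i\xi_i(u),\qquad\partial_{u'}\partial_uF_i=A_i-w_i\frac{\sum_jA_j}{\sum_jw_j},$$

where $A_i=2(1-2kF_i)w_i\xi_i(u)\xi_i(u')$. A weighted mean minimizes the weighted sum of squares, so (A8) gives $\sum_iw_i\xi_i(u)^2\le M:=C(\kappa^2+r^2)$. Since $\sum_iw_i\le2$, on the whole ball and for unit $u,u'$,

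$$\|\partial_uF\|_1\le\sqrt{2M},\qquad\|\partial_{u'}\partial_uF\|_1\le4M.\tag{A9}$$

Let $C_0$ be the absolute constant chosen in Step 5. If $k\le C_0n$, take $r=1$. Then $\frac12\|\partial_uF\|_1+1/r\le C\sqrt{n/k}$ on the ball.

*Step 5: the sharp constant.* Suppose that $k>C_0n$. Put $\epsilon=\sqrt{n/k}$ and $r=1/\epsilon$, so that $M\le C/\epsilon^2$.

Fix $s$, a unit vector $u$, and $t\in[k^{-1/2},1/2]$. Let $\lambda_-=2(1-t)k/\pi$. Since $\int_0^\infty\phi=\pi/2$ and $\int_0^\infty\phi^2=\pi/4$, Chernoff bounds give

$$\sum_i\phi(v_i(s)/\lambda_-)<k,\qquad\sum_i\phi(v_i(s)/\lambda_-)^2\ge(1-2t)k/2,$$

except with probability $2e^{-ckt^2}$. On this event $\lambda(s)\ge\lambda_-$, and hence

$$\sum_iw_i=2-\frac2k\sum_i\phi(v_i(s)/\lambda(s))^2\le1+2t.$$

The variables $\zeta_i=\langle z_i-s,u\rangle$, listed by increasing $v_i(s)$, are independent standard Gaussians, independent of the weights. We have

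$$\|\partial_uF(s)\|_1\le\sum_iw_i|\zeta_i|+\Big|\sum_iw_i\zeta_i\Big|.$$

Since $\sum_iw_i^2\le1/k$, the right side has conditional mean at most $\sqrt{2/\pi}\sum_iw_i+k^{-1/2}$ and is $2k^{-1/2}$-Lipschitz in $\zeta$. Therefore

$$\Pr\big(\|\partial_uF(s)\|_1>\sqrt{2/\pi}+Ct\big)\le3e^{-ckt^2}.$$

Take $\epsilon^3$-nets of the ball and the sphere, with at most $(3/\epsilon^4)^{2d}$ pairs, and set $t=C_1\epsilon\sqrt{\log(1/\epsilon)}$. Choose $C_1$ so that the union bound is at most $e^{-n}$, and then $C_0$ so that $t\le1/2$. By (A9), passing from the nets to all $(s,u)$ costs at most $C\epsilon$. Thus, on the ball,

$$\tfrac12\|\partial_uF\|_1+1/r\le(2\pi)^{-1/2}+C\epsilon\sqrt{\log(1/\epsilon)}.$$

*Step 6: erasure.* We have $\sum_i(\partial_uF_i)_+=\frac12\|\partial_uF\|_1$. In both cases, Lemma A2 applies in the variable $s$, with failure probability $4e^{-n}$, and gives the required Lipschitz bound. Its output $T$ equals $T_0$ outside an erasure event $\mathcal E$ of probability $\delta\le4e^{-n}$. This adds at most $\log2$ to (A6).

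By the chain rule and data processing,

$$I(Y;Z)-I(Y;T|\mathcal C)\le\delta I(Y;z_{T_0}|\mathcal E)\le\delta I(X;z_{T_0}|\mathcal E).$$

Given $\mathcal E$, the law of $(X,z_{T_0})$ has density at most $e^\imath/\delta$ with respect to $P_X\otimes P_Z$. The loss is therefore at most

$$E[\imath;\mathcal E]+\delta\log(1/\delta)\le\sqrt\delta\,(I+\sqrt V+1).$$

Lemma A3 completes the proof. □

### Appendix A.4. Lower Bounds

We use three classical inequalities. For standard Gaussian $X$, Gross's inequality [20] states that $E[f^2\log(f^2/Ef^2)]\le2E|\nabla f|^2$. With $\mathsf N(W)=e^{2h(W)/d}/(2\pi e)$, the entropy power inequality gives $\mathsf N(W+\sigma N')\ge\mathsf N(W)+\sigma^2$ for $W$ independent of $N'$. Stam's inequality states that $\mathsf N(W)\,E|\nabla\log p(W)|^2\ge d$. See [21] for the last two.

**Proof of Lemma 1.** Assume that $S=S(T)<\infty$. Let $g=\sum_t\pm p(t|\cdot)$ be a finite sum with arbitrary signs, and let $w$ be a smooth, compactly supported vector field. Taking the law of $X+\theta w(X)$ as the target gives

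$$|Eg(X+\theta w(X))-Eg(X)|\le2S|\theta|\,\|w\|_{L^2(P)}.$$

This target has density $\varphi-\theta\,\mathrm{div}(\varphi w)+O(\theta^2)$ in $L^1$. Hence $|\int g\,\mathrm{div}(\varphi w)|\le2S\|w\|_{L^2(P)}$. By the Riesz representation theorem, $g$ has a weak gradient with $E|\nabla g|^2\le4S^2$. In particular, each $p(t|\cdot)$ has a weak gradient. Averaging over the signs gives $\sum_tE|\nabla p(t|X)|^2\le4S^2$.

For $f\ge0$, Jensen's inequality under the weight $f^2/Ef^2$ gives

$$E[f^2\log(f^2/Ef^2)]\ge Ef^2\cdot\log\big(Ef^2/(Ef)^2\big).$$

Apply this and Gross's inequality to each $f=p(t|\cdot)$, and sum. □

**Proof of Lemma 2.** Let $D_0$ and $D_1$ be the coordinate variances of $X$ given $Y$ and given $(Y,Z_a)$. Thus

$$1/D_0=1+\sigma^{-2},\qquad1/D_1=1/D_0+a^2.$$

Let $m=E[X|Y,T]$, let $\varphi_1$ be the $N(0,D_1I_d)$ density, and put

$$\Lambda=\log\frac{p(X|Y,T)}{\varphi_1(X-m)}.$$

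*Step 1: a stability estimate.* We claim that

$$\Gamma(T)\ge E\Lambda.\tag{A10}$$

The argument pairs estimation error with Fisher information, as in [22], and keeps the divergence term. Let $J=E|\nabla_y\log p(Y|T)|^2$. Tweedie's formula $m=Y+\sigma^2\nabla_y\log p(Y|T)$ and orthogonality give $E|X-m|^2=d\sigma^2-\sigma^4J$. Therefore

$$-h(X|Y,T)=E\Lambda-\frac d2\log(2\pi D_1)-\frac{d\sigma^2-\sigma^4J}{2D_1}.$$

Stam's inequality for each $t$, Jensen's inequality, and $\log x\le x-1$ give

$$h(Y|T)\ge\frac d2\log\frac{2\pi ed}J\ge\frac d2\log\big(2\pi e(D+\sigma^2)\big)+\frac{d-(D+\sigma^2)J}2.$$

Insert both formulas into

$$I(X;T)-\beta I(Y;T)=h(X|Y)-h(X|Y,T)-(\beta-1)\big(h(Y)-h(Y|T)\big).$$

The terms in $J$ cancel, because $(\beta-1)(D+\sigma^2)=\sigma^4/D_1$. Since $\sigma^2/D_1=\beta$, what remains is

$$E\Lambda+\tfrac d2\log(D_0/D_1)-(\beta-1)d\Delta=E\Lambda+d(R-\beta\Delta).$$

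This proves (A10).

*Step 2: proof of (4).* By Bayes' rule,

$$\Psi:=\Lambda+U=\log p(X|Y)-\log p(T|Y)-\log\varphi_1(X-m).$$

Given $(Y,T)$, this is $a^2|X|^2/2$ plus an affine function of $X$.

Let $\mathbb Q$ keep the law of $(Y,T)$ and draw $X$ from $N(m,D_1I_d)$. The true law has density $e^\Lambda$ with respect to $\mathbb Q$. Under $\mathbb Q$, given $(Y,T)$, the variable $\Psi$ is the sum of $(a^2D_1/2)\chi^2_{d-1}$ and an independent variable. Its density is therefore at most $C/\sqrt d$. For every integer $j\ge0$ and every real $z$,

$$\Pr(\lfloor U\rfloor=j,\ \Lambda\le z)\le E_{\mathbb Q}\big[e^{\Psi-j};\ \Psi\le z+j+1\big]\le Ce^z/\sqrt d.$$

Integrating this tail bound gives

$$E[\Lambda\mid\lfloor U\rfloor=j]\ge\tfrac12\log d+\log\Pr(\lfloor U\rfloor=j)-C.$$

Average over $j$ and use (A10).

*Step 3: proof of (5).* Let $\mathsf N_t$ be the entropy power of $X$ given $T=t$. The entropy power inequality gives

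$$\Gamma(T)\ge\frac d2\sum_tp(t)G(\mathsf N_t),\qquad G(x)=\beta\log\frac{x+\sigma^2}{D+\sigma^2}-\log\frac xD.\tag{A11}$$

The function $G$ decreases strictly to zero on $(0,D]$ and increases strictly afterwards. If $p(t)>e^{-\gamma d}$, then $p(x|t)\le e^{\gamma d}\varphi(x)$. For $\theta>0$, Jensen's inequality yields

$$\frac{h(X|T=t)}d\ge-\frac1{\theta d}\log\int p(x|t)^{1+\theta}dx\ge\frac12\log2\pi+\frac{\log(1+\theta)}{2\theta}-\frac{\gamma(1+\theta)}\theta.$$

With $\theta=\sqrt\gamma$, the right side tends to $\frac12\log(2\pi e)$ as $\gamma\to0$. For a small fixed $\gamma$, all such symbols thus have $\mathsf N_t\ge(1+D)/2>D$. Now (5) follows from (A11). □

**Proof of Theorem 3(b).** If the claim fails, (6) gives a sequence of dimensions and encoders with $\mathrm{Lip}\le L=(1-\eta)L_0$ and $\Gamma(T)/d\to0$.

Put $A=X-m$ and $B=m-E[X|Y]$. Divergence from a product measure is superadditive. By (A10), for some coordinate $j$, the conditional law of $A_j$ given $(Y,T)$ has mean divergence $o(1)$ from $N(0,D_1)$. By Pinsker's inequality, the law of $(A_j,B_j)$ is within $o(1)$ in total variation of $N(0,D_1)\otimes\mathrm{law}(B_j)$. Since $A_j+B_j\sim N(0,D_0)$, characteristic functions show that $(A_j,B_j)$ converges in law to independent centered Gaussians $(A_*,B_*)$ with variances $D_1$ and $D_0-D_1$.

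Let $\psi\in C_c^\infty(\mathbb R^2)$ satisfy $|\psi|\le1$. We have $\sum_t|\partial_jp(t|x)|\le2L$ almost everywhere. Integrating by parts against the Gaussian density $p(x|y)$, for each $y$ and $t$, gives

$$E\big[\psi(A_j,B_j)(A_j+B_j)/D_0-\partial_1\psi(A_j,B_j)\big]\le2L.$$

Pass to the limit and integrate by parts in $A_*$. This gives $E[\psi(A_*,B_*)W]\le2L$, where $W=(A_*+B_*)/D_0-A_*/D_1$ is centered Gaussian with variance $1/D_1-1/D_0=a^2$. The supremum over $\psi$ is $E|W|=2L_0$, a contradiction. □

### Appendix A.5. EIB Minimizers

**Proof of Theorem 5.** Put $\epsilon=1-\alpha$ and $h=H(T|X)$. Then

$$L_{EIB}-d(R-\beta\Delta)=\Gamma(T)+\epsilon h.$$

*Step 1: existence.* Along a minimizing sequence, $\epsilon H(T)\le L_{EIB}+\beta I(X;Y)$ is bounded. Number the symbols in decreasing order of probability, so that $\Pr(T>M)\le H(T)/\log M$. Pass to a subsequence on which each $p(t|\cdot)$ converges weak-$*$ in $L^\infty(P)$. By the tail bound, the limit is an encoder. The probabilities $p(t)$ and $p(t|y)$ converge.

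Both $H(T)$ and $I(X;T)$ are sums of nonnegative lower semicontinuous terms. In

$$I(Y;T)=\sum_tp(t)D_{KL}(P_{Y|t}\|P_Y),$$

each term converges by bounded convergence. By convexity, the terms with $t>M$ sum to at most $E[D_{KL}(P_{Y|X}\|P_Y);T>M]$, which tends to zero uniformly. Hence $I(Y;T)$ converges, and the limit is a minimizer.

*Step 2: the upper bound in (9).* Choose $M$ so that $b=\sum_{j\le M}1/j$ lies in $[1/\epsilon,1+1/\epsilon]$. Let $K$ be independent of everything else, with $\Pr(K=j)=1/(bj)$ for $j\le M$. Using the Poisson codebook for $Z_a$, output the index $T$ of the $K$-th smallest $v_i(aX)$.

As in Appendix A.3, this simulates $Z_a$ exactly, so $I(Y;T|\mathcal C)\ge d\Delta$. Moreover,

$$H(T|X,\mathcal C)=H(K)=E\log K+\log b\le2b.$$

The selected value $v$ satisfies $E\log v\le E\log K\le b$ and $E(\log v)_-\le1$. Since $\log\tau_T=\imath+\log v$ and $\mathrm{Var}\,\imath\le d$, inequality (A1) gives

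$$H(T|\mathcal C)\le dR+E\log K+\log(\sqrt d+b)+C.$$

Consequently, some codebook satisfies

$$\Gamma(T)+\epsilon h\le\log(1+\sqrt d/b)+2\epsilon b+C\le\log(1+\epsilon\sqrt d)+C.\tag{A12}$$

*Step 3: the lower bound in (9).* A nonnegative integer variable with mean at most $h$ has entropy at most $1+\log(1+h)$. By (4), every $T$ satisfies

$$\Gamma(T)\ge\tfrac12\log d-\log(1+h)-C.\tag{A13}$$

Since $\epsilon h-\log(1+h)\ge\log\epsilon$, we get $\Gamma(T)+\epsilon h\ge\log(\epsilon\sqrt d)-C$. The left side is also nonnegative by (5). This proves (9).

*Step 4: proof of (10).* A minimizer satisfies both (A12) and (A13). Hence $1+h\ge c\sqrt d/(1+\epsilon\sqrt d)$, which is the entropy bound. Also $\Gamma(T)=O(\log d)$, so (5) gives $H(T)\ge\gamma d/2$ for large $d$. The sensitivity bound follows from (8) and $\epsilon\log\epsilon\ge-1$.

*Step 5: proof of (11).* The inequality $\Gamma\ge0$ holds for every value of $a$. Thus $I(Y;T)\ge I(Y;Z_{\tilde a})$ implies $I(X;T)\ge I(X;Z_{\tilde a})$ for every $\tilde a\ge0$. Since $I(X;T)$ is finite, there is a finite $\tilde a$ with $I(Y;Z_{\tilde a})=I(Y;T)$. For this value,

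$$\tfrac d2\,G\big(1/(1+\tilde a^2)\big)\le\Gamma(T)=O(\log d).$$

Hence $\tilde a\to a$ as $d\to\infty$, uniformly in $\alpha$. Apply the upper bound of Theorem 3(a) at $\tilde a$, with tolerance $\eta/2$ and sensitivity budget $(1+\eta)a/\sqrt{2\pi}$. Its constants are uniform for $\tilde a$ near $a$, and it yields (11). □
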